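\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\val}[1]{\langle #1\rangle}

\begin{document}

\title{How Large Is the Smallest Mixture of Products\\ That Contains a Product of Mixtures?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $k(n,m)$ be the number of components of the smallest mixture of product distributions that contains the restricted Boltzmann machine with $n$ visible and $m$ hidden binary units. This number is at most $\min\{2^m,2^{n-1}\}$. Mont\'ufar and Morton showed that it equals $2^m$ for $m$ up to about $\frac34n$. We show that it equals $2^m$ whenever $m\le n-\log_2(m+1)$, and, for large $m$, on a wider range in which the mixture has many more parameters than the probability simplex has dimensions. We also show that the upper bound is attained asymptotically when $m\le n-\frac12\log_2n$ or $m-n\gg\sqrt n$, and that it is attained up to a factor $O(\sqrt n/\log n)$ in all cases. The proofs replace strong modes by codes whose words pairwise violate the binomial equations of the independence model. The simplest of these is the Berger code.
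\end{abstract}

\section{Introduction}

A restricted Boltzmann machine (RBM) with $m$ hidden units multiplies $m$ mixtures of two product distributions. Expanding the product gives a single mixture with $2^m$ components. How far this expansion can be shortened is a measure of what is gained by multiplying small mixtures instead of using one large mixture. We write $\RBM_{n,m}$ for the RBM model with $n$ visible units and $\Mcal_{n,k}$ for the mixtures of $k$ product distributions of $n$ binary variables. Mont\'ufar and Morton~\cite{MM} initiated the study of the following problem.

\begin{problem}\label{prob}
Determine $k(n,m):=\min\{k\colon \Mcal_{n,k}\supseteq\RBM_{n,m}\}$.
\end{problem}

In other words, $k(n,m)$ is the largest non-negative tensor rank of an RBM distribution. There is an elementary upper bound
\[
k(n,m)\le U(n,m):=\min\{2^m,2^{n-1}\}.
\]
The main theorem of~\cite{MM} says, up to rounding, that this bound is attained for $m\le\frac34n$, and that $\log_2k(n,m)\ge\frac34n$ for larger $m$. We prove the following.

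\begin{theorem}\label{main}
Let $n\ge2$ and $m\ge1$.
\begin{enumerate}
\item If $n-m\ge\log_2(m+1)$, then $k(n,m)=2^m$. For each $\varepsilon>0$ and all sufficiently large $m$, the same equality holds under the condition
\[
n-m\ \ge\ \log_2m-\left(\tfrac12-\varepsilon\right)\log_2\log_2m .
\]
\item If $m\le n-\frac12\log_2n$, then $k(n,m)=(1-o(1))\,2^m$ as $n\to\infty$, uniformly in $m$.
\item If $m\ge n$, then $k(n,m)\ge\big(1-2e^{-2(m-n)^2/n}\big)2^{n-1}$. If $m\ge\frac32n-2$, then $k(n,m)=2^{n-1}$.
\item There is an absolute constant $\gamma>0$ such that, for all $n$ and $m$,
\[
k(n,m)\ \ge\ \gamma\,\frac{\log_2n}{\sqrt n}\,U(n,m).
\]
\end{enumerate}
\end{theorem}

For large $n$, this solves Problem~\ref{prob} exactly for every fixed ratio $m/n<1$, and up to an exponentially small relative error for every fixed ratio $m/n>1$. The gain is already visible at moderate sizes. For $n=100$, the range in which $k(n,m)=2^m$ is established grows from $m\le75$ to $m\le93$.

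The model $\Mcal_{n,2^m}$ has $2^m(n+1)-1$ parameters. The first condition in item~1 covers every case in which this number is at most the dimension $2^n-1$ of the probability simplex. One might expect components to become redundant soon after that point. The second condition shows that all $2^m$ components are still needed when the number of parameters exceeds the dimension by a factor $(\log_2 n)^{1/2-\varepsilon}$.

The lower bounds in~\cite{MM} come from counting strong modes. We use a certificate that compares states two at a time: two states cannot receive most of their mass from the same product distribution if exchanging some of their coordinates greatly reduces the product of their probabilities. Such states need not be modes, and their probabilities may have very different orders of magnitude. This freedom lets us certify one component per hidden state with only logarithmically many more visible than hidden units.

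\medskip

Section~\ref{sec:models} recalls the two models and earlier results. Section~\ref{sec:separated} introduces the certificate, and Section~\ref{sec:schedules} reduces its construction to a combinatorial object that we call a schedule. Schedules are built in Sections~\ref{sec:berger} and~\ref{sec:orderings}. Section~\ref{sec:power} derives Theorem~\ref{main} from them, and Section~\ref{sec:discussion} describes what remains open.

\section{Mixtures of products and RBMs}\label{sec:models}

We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. For a binary vector $x$, let $|x|=\sum_ix_i$ be its Hamming weight and $\val{x}=\sum_i2^{i-1}x_i$ the integer that it represents. Both are linear in $x$. The notation $x\prec x'$ means that $x\ne x'$ and $x_i\le x'_i$ for all $i$. The cube $\{0,1\}^0$ is a single point.

\begin{definition}
A \emph{product distribution} on $\{0,1\}^n$ has the form $q(x)=\prod_{i\in[n]}q_i(x_i)$. The model $\Mcal_{n,k}$ consists of all convex combinations of $k$ product distributions.
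\end{definition}

\begin{definition}
The model $\RBM_{n,m}$ is the closure of the family
\begin{equation}\label{eq:rbm}
p(x)=\frac1Z\,e^{L_0(x)}\prod_{j\in[m]}\big(1+e^{L_j(x)}\big),\qquad x\in\{0,1\}^n,
\end{equation}
where $L_0,\dots,L_m$ are arbitrary affine functions and $Z$ normalizes $p$.
\end{definition}

Expanding~\eqref{eq:rbm} gives $k(n,m)\le2^m$. Conditioning on the first $n-1$ variables writes any distribution as a mixture of $2^{n-1}$ products, so $k(n,m)\le U(n,m)$. Taking $L_{m+1}=0$ shows that $k(n,m)\le k(n,m+1)$.

A \emph{strong mode} is a state whose probability exceeds the total probability of its Hamming neighbors. A mixture of $k$ products has at most $k$ strong modes~\cite{MM}. Using copies of an RBM with four visible units, three hidden units and eight strong modes, \cite[Theorem~4.2]{MM} shows that $k(n,m)=2^m$ if $4\lceil m/3\rceil\le n$; see also the review~\cite{Review}. The first condition of Theorem~\ref{main} covers all of these pairs $(n,m)$ except $(4,3)$, $(8,6)$ and $(12,9)$. Seigal and Mont\'ufar~\cite{SM} proved that $\RBM_{3,2}=\Mcal_{3,3}$. Hence $k(3,2)=3$, and the bound $U(n,m)$ is not always attained.

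Two further bounds follow at once from later representation results, although we have not seen them stated as bounds on $k(n,m)$. First, Mont\'ufar and Rauh~\cite[Theorem~11]{MR} showed that $\RBM_{n,n-1}$ contains all pairwise interaction models. It therefore contains the uniform distribution on a middle layer of the cube, which is the limit of the distributions proportional to $\exp(-\beta(|x|-\lfloor n/2\rfloor)^2)$. Counting strong modes gives $k(n,m)\ge\binom{\nu}{\lfloor\nu/2\rfloor}$ with $\nu=\min\{n,m+1\}$, which is of order $U(n,m)/\sqrt\nu$. Second, Martens, Chattopadhyay, Pitassi and Zemel~\cite{MCPZ} showed that $n^2+1$ hidden units suffice for all distributions that depend only on $|x|$, and Gu, Huang and Yang~\cite{GHY} reduced this to $2n+1$. Applied to the uniform distribution on the vectors of even weight, this gives $k(n,m)=2^{n-1}$ for $m\ge2n+1$.

Theorem~\ref{main} improves on both. It removes the factor $\sqrt\nu$ outside a narrow window around $m=n$, gains a factor $\log n$ inside that window, and lowers $2n+1$ to $\frac32n-2$.

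\section{Combinatorial perspectives}\label{sec:comb}

In this section we turn lower bounds on $k(n,m)$ into a question about binary codes, and then construct the codes.

\subsection{Separated sets}\label{sec:separated}

A \emph{recombination} of $\xi,\xi'\in\{0,1\}^n$ is a pair $\zeta,\zeta'$ obtained by exchanging the entries of $\xi$ and $\xi'$ in some set of coordinates. Every product distribution $q$ satisfies
\begin{equation}\label{eq:binomial}
q(\xi)q(\xi')=q(\zeta)q(\zeta').
\end{equation}

\begin{definition}
Let $f\colon\{0,1\}^n\to\R$. The \emph{gap} of a recombination is
\[
f(\xi)+f(\xi')-f(\zeta)-f(\zeta').
\]
A set $\Ccal\subseteq\{0,1\}^n$ is \emph{separated} by $f$ if any two distinct elements of $\Ccal$ have a recombination with positive gap.
\end{definition}

Adding an affine function to $f$ does not change any gap. The next lemma is a fooling set argument of a known kind. Up to sign conventions, a separated set is a clique in the deficiency graph of Cartwright and Chan~\cite[Proposition~1]{CC} for the equations~\eqref{eq:binomial}; see also Develin~\cite{Develin}. The functions $f$ in the lemma belong to the tropical RBM model of~\cite{CMS}.

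\begin{lemma}\label{lem:separated}
Let $L_1,\dots,L_m$ be affine functions on $\R^n$. If $\Ccal\subseteq\{0,1\}^n$ is separated by $f=\sum_{j\in[m]}[L_j]_+$, then $k(n,m)\ge|\Ccal|$.
\end{lemma}

\begin{proof}
For $\beta>0$ let $p=Z^{-1}\prod_j(1+e^{\beta L_j})\in\RBM_{n,m}$. Then $e^{\beta f}\le Zp\le2^me^{\beta f}$. For each pair of distinct $\xi,\xi'\in\Ccal$ fix a recombination $\zeta,\zeta'$ with gap $\Delta>0$. If $\beta$ is large enough, all of these pairs satisfy
\begin{equation}\label{eq:ratio}
\frac{p(\xi)p(\xi')}{p(\zeta)p(\zeta')}\ \ge\ 4^{-m}e^{\beta\Delta}\ >\ |\Ccal|^2 .
\end{equation}
Suppose that $p=\sum_{i\in[k]}q^{(i)}$, where $k<|\Ccal|$ and each $q^{(i)}$ is a non-negative multiple of a product distribution. Every $\xi\in\Ccal$ has an index $i$ with $q^{(i)}(\xi)\ge p(\xi)/k$, and two distinct points $\xi,\xi'\in\Ccal$ must have the same index. By~\eqref{eq:binomial},
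\[
p(\xi)p(\xi')\le k^2q^{(i)}(\xi)q^{(i)}(\xi')=k^2q^{(i)}(\zeta)q^{(i)}(\zeta')\le k^2p(\zeta)p(\zeta'),
\]
which contradicts~\eqref{eq:ratio}.
\end{proof}

\begin{remark}
The inequalities~\eqref{eq:ratio} persist under small perturbations of $p$. Hence each lower bound in this paper holds for the distributions from a non-empty open set of RBM parameters.
\end{remark}

\subsection{Schedules}\label{sec:schedules}

We split the visible vector into a long part $x\in\{0,1\}^c$ and a short part $y\in\{0,1\}^R$. Our codes will contain words with every possible $x$, and the admissible values of $y$ will depend only on $s=|x|$. We think of $s$ as time. There will be one hidden unit for each entry of $x$, and $t$ further hidden units, of which the $j$-th switches on at a time $\tau_j(y)$.

\begin{definition}\label{def:schedule}
Let $R,t\ge0$, and let $\tau_1,\dots,\tau_t$ be affine functions on $\R^R$. Put
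\[
G(s,y)=\sum_{j\in[t]}[s-\tau_j(y)]_+ ,
\]
and let $H(s,y)\in\{0,1\}^t$ be the indicator vector of $\{j\colon s>\tau_j(y)\}$. An \emph{$(R,t)$-schedule} consists of such functions and of sets $Y_s\subseteq\{0,1\}^R$, $s\in\mathbb Z$, with the following properties.
\begin{itemize}
\item[(S1)] If $y\in Y_s$, $y'\in Y_{s'}$ and $y\prec y'$, then $s\le s'$.
\item[(S2)] If $y\in Y_s$, then $|s-\tau_j(y)|\ge1$ for all $j\in[t]$.
\item[(S3)] If $y\in Y_s\cap Y_{s'}$ and $s\ne s'$, then $H(s,y)\ne H(s',y)$.
\item[(S4)] Each set $Y_s$ is separated by $G(s,\cdot)$.
\end{itemize}
The schedule has \emph{width} $N$ and \emph{length} $T$ if $|Y_s|=N$ for $T$ consecutive integers $s$.
\end{definition}

Set $\binom cs=0$ for $s\notin\{0,\dots,c\}$, and let $S(c,T)$ be the sum of the $T$ largest of the numbers $\binom cs$, $s\in\mathbb Z$. These can be taken at consecutive values of $s$, and $S(c,T)=2^c$ when $T\ge c+1$.

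\begin{theorem}\label{thm:schedule}
For every $(R,t)$-schedule and every $c\ge1$,
\begin{equation}\label{eq:count}
k(c+R,\,c+t)\ \ge\ \sum_{s}\binom cs|Y_s| .
\end{equation}
If $R=0$, the same lower bound holds for $k(c,c+t-1)$. If the schedule has width $N$ and length $T$, then $k(c+R,c+t)\ge N\,S(c,T)$.
\end{theorem}

\begin{proof}
For $x\in\{0,1\}^c$ and $y\in\{0,1\}^R$ let
\[
A_i(x,y)=K|y|+\frac1c\sum_{l=i+1}^c(1-x_l),\qquad i\in[c],
\]
where $K>0$ is chosen below. If $M$ is an upper bound for these non-negative functions, then $x_iA_i=[A_i-M(1-x_i)]_+$. This way of producing a quadratic term with one hidden unit is taken from~\cite{MCPZ} and~\cite[Lemma~5]{MR}. It shows that
\[
f(x,y)=\sum_{i\in[c]}x_iA_i(x,y)+G(|x|,y)
\]
is a sum of $c+t$ positive parts of affine functions. If $R=0$, then $A_c=0$ and $c+t-1$ of them suffice. Expanding, we get $f=K|x||y|+f_0$, where
\[
f_0(x,y)=G(|x|,y)-\frac1c\binom{|x|}2+\frac1c\sum_{i\in[c]}(c-i)x_i
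\]
does not depend on $K$. Choose $K>4\max|f_0|$.

We claim that $f$ separates $\Ccal=\{(x,y)\colon y\in Y_{|x|}\}$. Let $(x,y)$ and $(x',y')$ be distinct elements of $\Ccal$, with $s=|x|\le s'=|x'|$. If $x\ne x'$, then there is an index $i$ with $x_i=0$ and $x'_i=1$.

\smallskip
\emph{Case 1: $x=x'$.} The function $f(x,\cdot)$ differs from $G(s,\cdot)$ by an affine function, so (S4) supplies a recombination with positive gap.

\smallskip
\emph{Case 2: $x\ne x'$ and $y=y'$.} Exchange $x_i$ and $x'_i$. The weights become $s+1$ and $s'-1$. By (S2), the function $G(\cdot,y)$ is affine on $[s-1,s+1]$ with slope $|H(s,y)|$, and likewise around $s'$. The gap is therefore
\[
|H(s',y)|-|H(s,y)|+\frac{s-s'+1}{c}.
\]
For $s=s'$ this equals $1/c$. For $s<s'$, monotonicity in $s$ and (S3) give $H(s,y)\prec H(s',y)$. Since $s'-s\le c$, the gap is again at least $1/c$.

\smallskip
\emph{Case 3: $x\ne x'$ and $y\ne y'$.} Identify binary vectors with sets, and put
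\[
\alpha=|x\setminus x'|,\quad\alpha'=|x'\setminus x|,\quad\delta=|y\setminus y'|,\quad\delta'=|y'\setminus y|.
\]
Consider the recombination $(x\cup x',\,y\cap y')$, $(x\cap x',\,y\cup y')$. Its gap for the function $|x||y|$ is
\[
|x||y|+|x'||y'|-|x\cup x'||y\cap y'|-|x\cap x'||y\cup y'|=\alpha\delta+\alpha'\delta' .
\]
We know that $\alpha'\ge1$, so this is at least $1$ if $\delta'\ge1$. If $\delta'=0$, then $y'\prec y$, and (S1) forces $s'=s$. In that case $\alpha=\alpha'\ge1$ and $\delta\ge1$, and the expression is again at least $1$. The gap for $f$ is thus at least $K-4\max|f_0|>0$.

\smallskip
This proves the claim, and Lemma~\ref{lem:separated} gives~\eqref{eq:count} and its variant for $R=0$. Shifting all times and all $\tau_j$ by the same integer preserves (S1)--(S4). Aligning the $T$ consecutive times with the largest binomial coefficients gives the last statement.
\end{proof}

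\subsection{Berger codes and Hamming layers}\label{sec:berger}

The two extreme cases $t=0$ and $R=0$ have simple schedules.

\begin{example}\label{ex:berger}
Let $t=0$ and $Y_s=\{y\in\{0,1\}^R\colon\val y=s\}$. Property (S1) holds because $y\prec y'$ implies $\val y<\val{y'}$, and the other properties are vacuous. This is an $(R,0)$-schedule of width $1$ and length $2^R$.

For $2^R\ge c+1$, the resulting code appends to each $x$ the binary expansion of $|x|$. Up to complementing the appended bits, it is Berger's code for asymmetric channels~\cite{Berger}. The distribution that we attach to it is increasing in each entry of $y$, so no code word with $y\neq(1,\dots,1)$ is a mode.
\end{example}

\begin{example}\label{ex:layers}
Let $R=0$ and fix an integer $s_0$. Let $Y_s$ be the one-point set for $s\in\{s_0,s_0+2,\dots,s_0+2t\}$ and empty otherwise, and let $\tau_j=s_0+2j-1$. Properties (S1) and (S4) are vacuous, (S2) holds by parity, and (S3) holds because exactly $j$ of the numbers $\tau_1,\dots,\tau_t$ lie below $s_0+2j$. This is a $(0,t)$-schedule, and its code is a union of $t+1$ Hamming layers. The underlying function, a concave quadratic in $|x|$ plus a convex piecewise linear function of $|x|$, is an economical variant of the constructions for symmetric distributions in~\cite{MCPZ,GHY}.
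\end{example}

\subsection{Schedules from linear orderings}\label{sec:orderings}

In Example~\ref{ex:berger} each $y$ is used only once. When $t>0$, the same $y$ may be used again after one of the $t$ hidden units has switched on. To exploit this, we let $y$ encode both the order in which the units switch on and a common delay.

Let $\rho_1,\dots,\rho_t$ be affine functions on $\R^d$ with integer values on $\{0,1\}^d$, and let $g\ge0$ be an integer. We say that $u\in\{0,1\}^d$ \emph{realizes} $h\in\{0,1\}^t$ if there is an integer $\theta$ with $0\le\theta\le2^g$ such that
\begin{equation}\label{eq:realize}
\rho_j(u)<\theta\ \text{ if }h_j=1,\qquad \rho_j(u)>\theta\ \text{ if }h_j=0 .
\end{equation}

\begin{proposition}\label{prop:ordering}
Let $\Hcal\subseteq\{0,1\}^t$ have $N\ge1$ elements, each realized by at least $I\ge1$ vectors $u$, where $I$ is an integer. Let $a$ and $R$ be positive integers, put $E=d+g+1+a$, and assume that
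\begin{equation}\label{eq:room}
2^{a-1}\ge(a+1)N\qquad\text{and}\qquad 2^{R-E-1}\ge E .
\end{equation}
Then there is an $(R,t)$-schedule of width $N$ and length $I\,2^{R-d-3}$.
\end{proposition}

\begin{proof}
Put $D=2^{R-E-1}$, $Q=2^g$ and $P=I2^{a-1}$. By~\eqref{eq:room} we have $D\ge E$ and $P\ge2$. Write $y=(u,v,w,z)$, with blocks of lengths $d$, $g+1$, $a$ and $R-E$. The block $u$ encodes the order and $v$ the delay. The block $w$ is a tag that will ensure (S4), and $z$ consists of check bits that will ensure (S1). The linear function
\[
\Omega(y)=|u|+|v|+|w|+\val z
\]
satisfies $\Omega(y)<\Omega(y')$ whenever $y\prec y'$.

\smallskip
\emph{Orders and tags.} For each $h\in\Hcal$ choose distinct vectors $u_{h,i}$, $i\in[I]$, that realize $h$, together with integers $\theta_{h,i}$ as in~\eqref{eq:realize}.

Sort each of the $a+1$ Hamming layers of $\{0,1\}^a$ by increasing $\val w$, and call $N$ consecutive elements of one layer a run. Runs may overlap. Their number is at least $2^a-(a+1)(N-1)\ge2^{a-1}$. Choose $2^{a-1}$ distinct runs, indexed by $l\in[2^{a-1}]$. Sort $\Hcal$ by increasing $\val h$, and let $w_{h,l}$ be the element of the $l$-th run whose position in the run is the position of $h$ in $\Hcal$. Then:
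\begin{itemize}
\item[(T1)] For fixed $l$, the weight $|w_{h,l}|$ is independent of $h$, and $\val{w_{h,l}}$ increases strictly with $\val h$.
\item[(T2)] For fixed $h$, the map $l\mapsto w_{h,l}$ is injective.
\end{itemize}

\emph{The sets.} Number the pairs $(i,l)$ bijectively by $\sigma(i,l)\in\{0,\dots,P-1\}$, and consider the times
\begin{equation}\label{eq:time}
s=P(Q\omega+b)+\sigma(i,l),\qquad \omega\in\{D,\dots,2D-1\},\quad b\in\{Q,\dots,2Q-1\}.
\end{equation}
These are $DQP=I2^{R-d-3}$ consecutive integers. Each arises from exactly one tuple $(\omega,b,i,l)$, and a larger $\omega$ always gives a later time. For such an $s$ and for $h\in\Hcal$, define $y(s,h)=(u,v,w,z)$ by
\[
u=u_{h,i},\qquad \val v=b-\theta_{h,i},\qquad w=w_{h,l},\qquad \val z=\omega-|u|-|v|-|w| .
\]
The prescribed values lie in $\{0,\dots,2Q-1\}$ for $v$ and in $\{0,\dots,2D-1\}$ for $z$, because $0\le\theta_{h,i}\le Q$ and $|u|+|v|+|w|\le E\le D$. So $y(s,h)$ is well defined, and $\Omega(y(s,h))=\omega$. Let $Y_s=\{y(s,h)\colon h\in\Hcal\}$ for the times~\eqref{eq:time}, and let $Y_s=\emptyset$ otherwise.

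\smallskip
\emph{The switching times.} With $\eta=2^{-t-a}$, define the affine functions
\[
\tau_j(y)=P\big(Q\,\Omega(y)+\val v+\rho_j(u)\big)+\frac P2-\eta\,2^{j-1}\val w,\qquad j\in[t].
\]
Let $y$ be $y(s,h)$, or any vector obtained from it by replacing the tag with another tag of the same Hamming weight. Then
\begin{equation}\label{eq:margin}
s-\tau_j(y)=P\big(\theta_{h,i}-\rho_j(u_{h,i})\big)+\Big(\sigma(i,l)-\frac P2+\eta\,2^{j-1}\val w\Big).
\end{equation}
The first summand has absolute value at least $P$, and it is positive exactly when $h_j=1$. The second lies in $[-P/2,P/2]$, since $0\le\eta2^{j-1}\val w<1$. Hence
\begin{equation}\label{eq:state}
|s-\tau_j(y)|\ge P/2\ge1\quad\text{for all }j,\qquad\text{and}\qquad H(s,y)=h .
\end{equation}
This proves (S2) and shows that $|Y_s|=N$ at the times~\eqref{eq:time}.

\smallskip
\emph{The remaining properties.} If $y\in Y_s$, $y'\in Y_{s'}$ and $y\prec y'$, then $\Omega(y)<\Omega(y')$ and so $s<s'$. This is (S1).

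For (S3), we show that $y\in Y_s$ and $h=H(s,y)$ together determine $s$. By~\eqref{eq:state}, $y=y(s,h)$. Then $\omega=\Omega(y)$, the block $u$ determines $i$, the block $w$ determines $l$ by (T2), and $b=\val v+\theta_{h,i}$.

For (S4), take $h\ne h'$ in $\Hcal$ and exchange the tags of $y(s,h)$ and $y(s,h')$. The two tags have the same weight by (T1), so~\eqref{eq:margin} and~\eqref{eq:state} apply before and after the exchange. Summing~\eqref{eq:margin} over the $j$ with $h_j=1$ shows that the tag enters $G(s,y)$ only through the term $\eta\val h\val w$. The gap is therefore
\[
\eta\,\big(\val h-\val{h'}\big)\big(\val{w_{h,l}}-\val{w_{h',l}}\big),
\]
which is positive by (T1).
\end{proof}

We apply the proposition twice, once with a single order and once with all orders.

\begin{corollary}\label{cor:schedules}
The following hold for all sufficiently large integers $r$.
\begin{itemize}
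\item[(a)] For $1\le t\le r$, there is an $(r,t)$-schedule of width $t+1$ and length $2^{r-3}$.
\item[(b)] For $t=\lfloor r/(3\log_2r)\rfloor$, there is an $(r+t,t)$-schedule of width $2^t$ and length at least $\sqrt t\,2^{r-4}$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Take $d=0$, $\rho_j=2j-1$, $g=\lceil\log_2(2r)\rceil$, $a=2g$ and $R=r$. With $\theta=2i$, the unique $u$ realizes the vector consisting of $i$ ones followed by $t-i$ zeros, for $0\le i\le t$. So we can take $N=t+1$ and $I=1$. Since $2^{a-1}\ge2r^2$ and $a\le E=O(\log r)$, the conditions~\eqref{eq:room} hold for large $r$.

(b) Let $\lambda=\lceil2\log_2t\rceil$ and $d=t\lambda$, and split $u$ into blocks $u^1,\dots,u^t$ of length $\lambda$. Take
\[
\rho_j(u)=2\val{u^j}+1,\qquad g=\lambda+1,\qquad a=2t,\qquad R=r+t,\qquad\Hcal=\{0,1\}^t .
\]
For a uniformly random $u$, the blocks are pairwise distinct with probability at least $1-\binom t22^{-\lambda}\ge\frac12$. Conditionally on this event, all orders of $\rho_1(u),\dots,\rho_t(u)$ are equally likely. If the $|h|$ smallest values are those with $h_j=1$, then~\eqref{eq:realize} holds for some even $\theta\in[0,2^g]$. This has conditional probability $1/\binom t{|h|}\ge\sqrt t\,2^{-t}$. So we can take $I=\lceil\sqrt t\,2^{d-t-1}\rceil$, which gives the length $I2^{R-d-3}\ge\sqrt t\,2^{r-4}$.

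The first condition in~\eqref{eq:room} reads $2^{t-1}\ge2t+1$ and holds for $t\ge5$. The second holds for large $r$, because $E=2t\log_2t+O(t)\le(\frac23+o(1))r$.
\end{proof}

\begin{remark}\label{rem:optimal}
For their values of $R$, $t$ and $N$, both schedules have the largest possible length up to a constant factor. For fixed $y$, the vectors $H(s,y)$ form a chain. By (S3), each $y$ is thus used at most $t+1$ times, so $NT\le(t+1)2^R$.

Moreover, two points of $Y_s$ with the same value $h$ of $H(s,\cdot)$ cannot be separated, since the affine function $\sum_jh_j(s-\tau_j(\cdot))$ bounds $G(s,\cdot)$ from below and agrees with it at both points. If $N=2^t$, every $h$ therefore occurs at each of the $T$ times. A chain contains at most one $h$ of weight $\lfloor t/2\rfloor$, so $T\le2^R/\binom t{\lfloor t/2\rfloor}=O(\sqrt t\,2^{R-t})$.
\end{remark}

\section{Relative representational power}\label{sec:power}

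We now insert the schedules into Theorem~\ref{thm:schedule}. To evaluate the resulting bounds we need two standard estimates.

\begin{lemma}\label{lem:binomial}
For all integers $c,T\ge1$,
\[
S(c,T)\ge\big(1-2e^{-T^2/(2c)}\big)2^c\qquad\text{and}\qquad S(c,T)\ge\tfrac14\min\{1,T/\sqrt c\}\,2^c .
\]
\end{lemma}

\begin{proof}
Let $X$ be binomial with parameters $c$ and $\frac12$. The interval $[\frac{c-T}2,\frac{c+T}2)$ contains $T$ integers, so $S(c,T)\ge2^c\Pr(|X-\frac c2|<\frac T2)$. The first estimate follows from Hoeffding's inequality $\Pr(|X-\frac c2|\ge\mu)\le2e^{-2\mu^2/c}$~\cite{Hoeffding}. For $T_0=\lceil2\sqrt c\rceil\le3\sqrt c$, Chebyshev's inequality gives $S(c,T_0)\ge\frac342^c$. Since $S(c,T)$ is non-decreasing and $S(c,T)/T$ is non-increasing in $T$, we get $S(c,T)\ge\frac34\min\{1,T/T_0\}2^c$. This implies the second estimate.
\end{proof}

\subsection{When is one component per hidden state needed?}

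\begin{theorem}\label{thm:few}
Let $1\le m\le n$ and $r=n-m$. Then
\begin{equation}\label{eq:few1}
k(n,m)\ge S(m,2^r).
\end{equation}
If $r$ exceeds an absolute constant and $t=\lfloor r/(3\log_2r)\rfloor<m$, then also
\begin{equation}\label{eq:few2}
k(n,m)\ge2^t\,S\big(m-t,\lceil\sqrt t\,2^{r-4}\rceil\big).
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:schedule} to Example~\ref{ex:berger} with $c=m$ and $R=r$, and to Corollary~\ref{cor:schedules}(b) with $c=m-t$ and $R=r+t$.
\end{proof}

For $(n,m)=(3,2)$, the bound~\eqref{eq:few1} is $S(2,2)=3$, which is the true value~\cite{SM}.

\subsection{When is a universal mixture needed?}

\begin{theorem}\label{thm:many}
If $n\ge2$ and $m\ge n-1$, then $k(n,m)\ge S\big(n-1,\,2(m-n+2)\big)$.
\end{theorem}

\begin{proof}
Apply the case $R=0$ of Theorem~\ref{thm:schedule} to Example~\ref{ex:layers}, with $c=n$ and $t=m-n+1$. By Pascal's rule,
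\[
k(n,m)\ge\sum_{j=0}^t\binom n{s_0+2j}=\sum_{s=s_0-1}^{s_0+2t}\binom{n-1}s .
\]
The last sum has $2t+2=2(m-n+2)$ consecutive terms, and $s_0$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Write $r=n-m$.

\begin{enumerate}
\item If $2^r\ge m+1$, then $S(m,2^r)=2^m$, and~\eqref{eq:few1} meets the upper bound.

For the second statement we may therefore assume that
\[
\log_2m-(\tfrac12-\varepsilon)\log_2\log_2m\ \le\ r\ <\ \log_2(m+1).
\]
As $m\to\infty$ we have $r\sim\log_2m$, so the number $t$ in~\eqref{eq:few2} is $(\log_2m)^{1-o(1)}$. For large $m$ it follows that $1\le t<m$ and
\[
\sqrt t\,2^{r-4}\ \ge\ m\,(\log_2m)^{\varepsilon-o(1)}\ \ge\ m-t+1 .
\]
The right-hand side of~\eqref{eq:few2} is then $2^t2^{m-t}=2^m$.

\item By item~1 we may assume that $\frac12\log_2n\le r<\log_2(m+1)$. Then $m\sim n$, and the number $t$ in~\eqref{eq:few2} tends to infinity with $n$ and is eventually smaller than $m$. Since $\sqrt t\,2^{r-4}\ge\sqrt{tn}/16$, Lemma~\ref{lem:binomial} gives
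\[
k(n,m)\ge\big(1-2e^{-t/512}\big)2^m .
\]

\item The inequality follows from Theorem~\ref{thm:many} and the first estimate of Lemma~\ref{lem:binomial}. If $m\ge\frac32n-2$, then $m\ge n-1$ and $2(m-n+2)\ge n$, so the bound of Theorem~\ref{thm:many} equals $2^{n-1}$.

\item Since $k(n,m)\ge1$ and $U(n,m)\le2^{n-1}$, it suffices to treat large $n$. Since $k(n,m)$ is monotone in $m$ and $U(n,m)=U(n,n)$ for $m\ge n$, we may also assume that $r\ge0$.

If $r\ge\frac14\log_2n$, then~\eqref{eq:few1} and Lemma~\ref{lem:binomial} give $k(n,m)\ge\frac14n^{-1/4}2^m$, which is more than required.

If $r<\frac14\log_2n$, put
\[
R=\lceil\tfrac12\log_2n\rceil+3,\qquad t=R-r,\qquad c=n-R .
\]
Then $c+t=m$ and $\frac14\log_2n\le t\le R$. Corollary~\ref{cor:schedules}(a), with $R$ in place of $r$, provides an $(R,t)$-schedule of width $t+1$ and length $2^{R-3}\ge\sqrt c$. Theorem~\ref{thm:schedule}, Lemma~\ref{lem:binomial} and $2^R\le16\sqrt n$ now give
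\[
k(n,m)\ \ge\ \frac{t+1}4\,2^{n-R}\ \ge\ \frac{\log_2n}{256\sqrt n}\,2^n .
\]
\end{enumerate}
This completes the proof. \qed

\section{Discussion}\label{sec:discussion}

For large $n$, a mixture of products that contains an RBM needs almost all of the $\min\{2^m,2^{n-1}\}$ components of the obvious decomposition, except possibly when $m$ lies between $n-\frac12\log_2n$ and $n+O(\sqrt n)$. A logarithmic surplus of visible units is enough to make every one of the $2^m$ components necessary. In particular, nothing special happens at the ratio $m/n=\frac34$.

Like the main theorem of~\cite{MM}, these results concern exact containment. The words of a separated set may carry very little probability, so the same bounds need not hold for approximation with a fixed error. We have also proved no new upper bound on $k(n,m)$; Remark~\ref{rem:optimal} limits only our constructions. The following questions remain open.

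\begin{itemize}
\item What is the order of $k(n,n)$? It lies between a constant times $2^n\log n/\sqrt n$ and $2^{n-1}$.
\item What is the smallest surplus $n-m$ for which $k(n,m)=2^m$? Does it tend to infinity with $m$?
\item Does $k(n,m)=2^{n-1}$ hold exactly for every fixed ratio $m/n>1$ and large $n$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Berger}
J.~M. Berger.
A note on error detection codes for asymmetric channels.
\emph{Information and Control}, 4:68--73, 1961.

\bibitem{CC}
D.~Cartwright and M.~Chan.
Three notions of tropical rank for symmetric matrices.
\emph{Combinatorica}, 32:55--84, 2012. Numbering as in arXiv:0912.1411.

\bibitem{CMS}
M.~A. Cueto, J.~Morton, and B.~Sturmfels.
Geometry of the restricted Boltzmann machine.
In \emph{Algebraic Methods in Statistics and Probability II}, Contemporary Mathematics 516, 2010. arXiv:0908.4425.

\bibitem{Develin}
M.~Develin.
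Tropical secant varieties of linear spaces.
\emph{Discrete \& Computational Geometry}, 35:117--129, 2006. arXiv:math/0405115.

\bibitem{GHY}
L.~Gu, J.~Huang, and L.~Yang.
On the representational power of restricted Boltzmann machines for symmetric functions and Boolean functions.
\emph{IEEE Transactions on Neural Networks and Learning Systems}, 30(5):1335--1347, 2019.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{MCPZ}
J.~Martens, A.~Chattopadhyay, T.~Pitassi, and R.~Zemel.
On the representational efficiency of restricted Boltzmann machines.
In \emph{Advances in Neural Information Processing Systems 26}, pages 2877--2885, 2013.

\bibitem{Review}
G.~Mont\'ufar.
Restricted Boltzmann machines: Introduction and review.
arXiv:1806.07066, 2018.

\bibitem{MM}
G.~Mont\'ufar and J.~Morton.
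When does a mixture of products contain a product of mixtures?
\emph{SIAM Journal on Discrete Mathematics}, 29:321--347, 2015. Numbering as in arXiv:1206.0387.

\bibitem{MR}
G.~Mont\'ufar and J.~Rauh.
Hierarchical models as marginals of hierarchical models.
\emph{International Journal of Approximate Reasoning}, 88:531--546, 2017. Numbering as in arXiv:1508.03606.

\bibitem{SM}
A.~Seigal and G.~Mont\'ufar.
Mixtures and products in two graphical models.
\emph{Journal of Algebraic Statistics}, 9, 2018. arXiv:1709.05276.

\end{thebibliography}

\end{document}
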